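# RENT-OR-BUY WITH DELAY: THE PRICE OF $k$ PREDICTIONS IS $\log\log k$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online algorithms with $k$ predicted inputs for *aggregation problems*, the rent-or-buy problems in which a purchase clears waiting requests. This class contains dynamic TCP acknowledgment, joint replenishment, multi-level aggregation, and set cover and network design with delay. For online covering, the price of not knowing which prediction is right is $\Theta(\log k)$. We show that for aggregation it is exponentially smaller: the optimal consistency is $\log_2\log_2 k\pm O(1)$. More generally, if requests arrive at $n$ distinct times and the best prediction is wrong at $\Delta$ times, the optimal competitive ratio for the class is

$$\log_2\min\{n,\ \log_2 k+\Delta\}\pm O(1).$$

One deterministic algorithm attains this bound for all $n$ and $\Delta$, and the lower bound holds for randomized algorithms. For two predictions we determine the consistency exactly: $3/2$ for deterministic and $5/4$ for randomized algorithms. We also give guarantees for predictions with many small errors, and for inputs on which the best prediction changes over time.

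## 1 INTRODUCTION

A learning-augmented algorithm uses a forecast of its input to improve on worst-case guarantees. Often there are several forecasts, and the algorithm must do well without being told which one to believe. Gollapudi & Panigrahi (2019) introduced this question for ski rental. For richer problems, such as online covering and load balancing, the answer has been a competitive ratio logarithmic in the number $k$ of predictions (Anand et al., 2022; Dinitz et al., 2022; Eliáš et al., 2024).

Recurrent rent-or-buy decisions come in two forms. In the Bahncard problem, a purchase discounts requests that are yet to come. In dynamic TCP acknowledgment (Dooly et al., 1998), it clears requests that are already waiting. With a full discount, the two problems have the same classical competitive ratios. Anonymous (2026) discovered that two predictions separate them. The optimal deterministic and randomized consistencies are $\varphi=(1+\sqrt5)/2$ and $4/3$ for Bahncard, but $\sqrt2$ and $(1+\sqrt2)/2$ for TCP acknowledgment. That paper asks what happens to rent-or-buy problems when $k>2$, and whether TCP acknowledgment has a structure that Bahncard lacks.

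We identify such a structure and determine its value in the whole family of problems that generalize TCP acknowledgment. Majority voting lets an algorithm abandon its current prediction only $O(\log k)$ times. In a covering problem, each change can cost as much as an entire optimal solution. A backlog, however, can be repaired locally in time. We organize these repairs in a balanced search tree over the time steps, so that $d$ changes cost only $\log_2 d+O(1)$ times the optimum in total.

### 1.1 Our contributions

Throughout, $\log$ is to base 2. The upper bounds hold for arbitrary monotone subadditive service and waiting costs.

- **Tight bounds for any number of predictions.** Suppose requests arrive in at most $n$ steps, and some prediction is wrong in at most $\Delta$ steps. Put $N=\min\{n,\lfloor\log k\rfloor+\Delta\}$. We give a deterministic algorithm, which knows neither $n$ nor $\Delta$, with ratio at most $\log N+13$ (Theorem 8). No randomized algorithm has ratio below $\log N-5$ (Theorem 12). Thus consistency $\log\log k$, robustness $\log n$, and the optimal dependence on the error are attained together, up to an additive constant.
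- **Tight consistency bounds for two predictions.** The optimal values for the class are $3/2$ and $5/4$ (Theorems 3 and 11). With two predictions, *every* aggregation problem is therefore strictly easier than ski rental.
- **An exponential separation from Bahncard.** When Bahncard is generalized in the same way, by offering cards for different sets of routes, the standard $\Omega(\log k)$ lower bound applies (Proposition 13).
- **Noisy predictions.** A variant of the algorithm costs $(\log\log k+O(1))\,\mathrm{OPT}+O(\eta)$, where $\eta$ is the cost-weighted error of the best prediction. It also tolerates outliers and is $O(\log(n+1))$-robust (Theorem 14). The linear dependence on $\eta$ is necessary (Proposition 15).

Our lower bounds for the class use set cover with deadlines. Individual members can be easier: TCP acknowledgment and joint replenishment have constant ratios even without predictions.

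**Organization.** Section 3 gives the model. Sections 4 and 5 give the algorithms for two and for $k$ predictions. The appendix contains the lower bounds, the treatment of noise, and an efficient implementation.

## 2 Related work

**Multiple-prediction algorithms.** Anand et al. (2022) prove a tight $\Theta(\log k)$ bound for online covering with $k$ suggested solutions. Eliáš et al. (2024) take a finite class of candidate inputs, as we do, and apply halving and multiplicative weights to caching and scheduling. Our rule for choosing a prediction follows this line. It combines weighted majority (Littlestone & Warmuth, 1994) with weight sharing (Herbster & Warmuth, 1998). Separating outliers from small errors follows Azar et al. (2022).

**Aggregation without predictions.** Carrasco et al. (2018) introduced online set aggregation and showed that its competitive ratio is logarithmic in the number of requests. Azar & Touitou (2020) gave efficient algorithms for network design with delay. Azar et al. (2020) and Touitou (2021) proved lower bounds for set cover with delay. We borrow from this literature the idea of spending geometric budgets to postpone the next expense as long as possible; see also Bienkowski et al. (2021). Our search tree makes the cost depend only on the number of changes of prediction, with leading constant one. As a by-product, it determines the ratio without predictions up to an additive constant, in terms of the number of release times.

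**Predictions for aggregation.** A single source of predictions has been studied for TCP acknowledgment (Im et al., 2023), line aggregation (Lu et al., 2026), and joint replenishment with unknown deadlines (Dinitz et al., 2025). Harada et al. (2026) bound the regret of TCP acknowledgment against $k$ online algorithms. For general aggregation, we know of no earlier $o(\log k)$ consistency bound that is independent of the instance size.

## 3 Model and preliminaries

### 3.1 Aggregation problems

Time consists of steps $1,\dots,T$. No competitive ratio below depends on $T$, so the steps may be arbitrarily fine. A request $r$ has a release step $a_r$, and an instance $I$ is a finite set of requests. We write $I_t$ and $I[s,t]$ for the requests released in step $t$ and in the interval $[s,t]$.

In step $t$, the algorithm sees $I_t$, serves a set $S_t$ of pending requests, and is left with a backlog $B_t$. It pays

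$$f(S_t)+h_t(B_t).$$

The *service cost* $f$ and the *rents* $h_t$ are monotone, subadditive, and zero on the empty set. On nonempty sets $f$ is positive and finite, while $h_t$ takes values in $[0,\infty]$. These functions are known, so a request's future rent is known once the request is seen. This is the standard clairvoyant model.

Ordinary delay costs correspond to additive $h_t$. A deadline is a rent that jumps from $0$ to $\infty$. In TCP acknowledgment, $f$ equals one on nonempty sets. In set cover, Steiner tree or facility location with delay, $f(S)$ is the cost of a cheapest solution for $S$.

### 3.2 Predictions

The algorithm receives $k\ge2$ complete instances $P_1,\dots,P_k$ in advance, possibly with repetitions. Prediction $P$ is *wrong* in step $t$ if $P_t\ne I_t$, where $P_t$ denotes the requests of $P$ released in step $t$. *Consistency* is the worst ratio $\mathrm{ALG}/\mathrm{OPT}$ when $I$ is one of the predictions, and *robustness* is the worst ratio without this promise. Ratios are strict, and randomized algorithms face an oblivious adversary.

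For an interval $J$, put

$$\mathrm{dist}_J(P,Q):=\sum_{t\in J}f(P_t\,\triangle\,Q_t).$$

This satisfies the triangle inequality, because $f$ is monotone and subadditive.

### 3.3 Windows and adopted schedules

Let $W(R,u)$ be the least cost that a schedule for the request set $R$ incurs through step $u$. Such a schedule may leave requests pending. Define

$$w_Q[s,t]:=W(Q[s,t],t),\qquad w:=w_I.$$

Empty intervals have value zero, and $\mathrm{OPT}=w[1,T]$.

**Lemma 1 (Window inequality).** *$W$ is nondecreasing in both arguments. If $J_1,\dots,J_m$ are disjoint subintervals of $J$, then $\sum_i w_Q(J_i)\le w_Q(J)$.*

*Proof.* Deleting requests or final steps from a schedule does not raise its cost. Take a schedule attaining $w_Q(J)$, keep only the requests released in $J_i$, and stop at the end of $J_i$. The result pays only in steps of $J_i$, and in each of them it pays no more than the original. □

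Let $\sigma$ be a schedule for a set $R$ of actual or predicted requests. To *adopt $\sigma$ on $[m,u]$* is to serve, in each step $t\in[m,u]$, every pending request that $\sigma$ has served by step $t$. The *price* of the adoption is the cost of $\sigma$ through step $u$. Several adoptions may run at once.

A *rent pair* is a pair $(r,t)$ with $r\in I$, $t\ge a_r$ and $h_t(\{r\})>0$. The adoption *covers* it if $r\in R$ and $t\in[m,u]$.

**Lemma 2 (Adoption inequality).** *If an algorithm serves requests only through adoptions, and these cover every rent pair, then its cost is at most their total price.*

*Proof.* In step $m$, an adoption serves a subset of the union of $\sigma$'s services up to $m$. In each later step, it serves a subset of $\sigma$'s service in that step. If $r\in B_t$ and $h_t(\{r\})>0$, then $r$ is also in the backlog of a schedule whose adoption covers $(r,t)$. Now apply monotonicity and subadditivity to $f$ and to each $h_t$. □

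## 4 Algorithms for Two Predictions

As in Anonymous (2026), the algorithm follows an optimal solution for one prediction until the two diverge. A backlog then offers two ways to recover from the wrong choice.

**Theorem 3.** *With two predictions, every aggregation problem has a deterministic $3/2$-consistent algorithm and a randomized $5/4$-consistent algorithm.*

*Proof.* We may assume that the predictions differ, first in step $\tau$. Let $\sigma_i$ be optimal for the $i$th prediction. Split its cost as $O_i=p_i+s_i$, where $p_i$ is paid before step $\tau$.

Suppose the algorithm follows $\sigma_1$ and the second prediction occurs. It can adopt $\sigma_2$ on $[\tau,T]$, for a total of at most $p_1+p_2+s_2$. Alternatively, it can keep $\sigma_1$ for the requests released before $\tau$ and use $\sigma_2$ for the rest, for at most $p_1+s_1+s_2$. Its excess over $O_2$ is thus at most

$$x_1:=p_1-p_2+\min\{p_2,s_1\}.$$

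Define $x_2$ symmetrically. Both are nonnegative, and

$$x_1+x_2=\min\{p_2,s_1\}+\min\{p_1,s_2\}\le\min\{O_1,O_2\}.$$

If this sum is zero, either choice is optimal. Otherwise $\alpha_1=x_1/O_2$ and $\alpha_2=x_2/O_1$ satisfy $\alpha_1+\alpha_2\le1$. Following the $\sigma_i$ with the smaller $\alpha_i$ gives ratio at most $3/2$. Following $\sigma_1$ with probability $\alpha_2/(\alpha_1+\alpha_2)$, and $\sigma_2$ otherwise, gives expected ratio at most $1+\alpha_1\alpha_2/(\alpha_1+\alpha_2)\le5/4$ on both predictions. □

**Matching lower bound.** Theorem 11 in Section A shows that both constants are optimal for the class.

## 5 Deterministic Algorithms for $k$ Predictions

After seeing the arrivals of a step, and before serving, the algorithm may declare that step a *break*. Let the breaks be $b_1<\dots<b_d$, and put $b_0=0$ and $b_{d+1}=T+1$. The open intervals $(b_{i-1},b_i)$ are the *segments*; some may be empty. In each segment the algorithm follows one prediction, its *leader*.

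A rent pair $(r,t)$ is *crossing* if $[a_r,t]$ contains a break, and *internal* otherwise. We cover the two kinds separately, and then explain how to choose leaders and breaks.

### 5.1 Crossing pairs

**The search tree.** A node is a nonempty interval $J=[s,e]$ together with an integer *level* $j$ such that $w(J)\le2^j$. Its *budget* is $2^j$. The root is $[1,T]$, at any level with $2^j\ge\mathrm{OPT}$. The children of a node have level $j-1$ and are defined as follows.

- If $w(J)\le2^{j-1}$, the only child has the same interval $J$.
- Otherwise the node *splits*. Its *pivot* is the first step $m$ with $w[s,m]>2^{j-1}$. Its left and right children are $[s,m-1]$ and $[m+1,e]$, whenever these are nonempty.

The right child is a valid node, since $w[m+1,e]\le w(J)-w[s,m]<2^{j-1}$ by Lemma 1. The nodes of one level are disjoint.

The tree can be maintained online. Raising the level of the root only adds non-splitting nodes at the top. By induction on depth, the tree of a prefix $[1,t]$ is obtained by intersecting every interval with $[1,t]$. So in step $t$ the algorithm knows the level, left endpoint and pivot of every node that contains $t$ and has pivot at most $t$.

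Give the root *offset* $o=0$. The right child of a level-$j$ node adds $2^{j-1}$ to its parent's offset. Every other child inherits its parent's offset.

**Lemma 4 (Budget inequality).** *The offsets at level $j$ are distinct nonnegative multiples of $2^j$, and a node $[s,e]$ has $o\le w[1,s-1]$. For $q\ge1$, any set of splitting nodes with at most $q$ nodes per level has total budget at most $(\log q+5)\,\mathrm{OPT}$.*

*Proof.* The first sentence follows by induction. For a right child, use

$$o+2^{j-1}<w[1,s-1]+w[s,m]\le w[1,m],\tag{1}$$

where $o,j,s,m$ belong to the parent.

By (1), a splitting node of level $j$ has $o+2^{j-1}<\mathrm{OPT}$. Hence the splitting nodes of level $j$ have total budget at most $\mathrm{OPT}+2^{j-1}$, and there are none unless $2^{j-1}<\mathrm{OPT}$.

We may assume $\mathrm{OPT}>0$. Choose integers $j_0\le j_1$ with

$$2^{j_1}=x\,\mathrm{OPT},\quad x\in[1,2),\qquad q2^{j_0}=y\,\mathrm{OPT},\quad y\in(1/2,1].$$

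No node splits above level $j_1$. The levels up to $j_0$ contribute at most $2y\,\mathrm{OPT}$. The remaining levels contribute at most $(j_1-j_0+x)\,\mathrm{OPT}$. The sum is

$$\big(\log q+(x+\log x)+(2y-\log y)\big)\,\mathrm{OPT}.$$

Here $x+\log x\le3$. The function $2y-\log y$ is convex and equals $2$ at both ends of $[1/2,1]$. □

**Bridges.** Consider a splitting node $[s,e]$ with level $j$ and pivot $m$. Let $u\le T$ be the last step with $W(I[s,m],u)\le2^j$, and let $\sigma$ attain $W(I[s,m],u)$. Both can be computed in step $m$. Moreover $u\ge e$, because $W(I[s,m],e)\le w[s,e]\le2^j$.

At the first step $t\in[m,e]$ for which $[s,t]$ contains a break, the algorithm adopts $\sigma$ on $[t,u]$. We call this adoption the node's *bridge*. A node that contains no break has no bridge.

**Lemma 5 (Cost of breaks).** *However the breaks are chosen, the bridges cover every crossing pair. If there are $d\ge1$ breaks, the total price of the bridges is at most $(\log d+5)\,\mathrm{OPT}$.*

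*Proof.* Let $(r,t)$ be crossing. Since

$$w[a_r,t]\ge\min\{f(\{r\}),h_t(\{r\})\}>0,$$

there is a lowest node $[s,e]$ containing $[a_r,t]$. No child contains this interval, so the node splits at a pivot $m\in[a_r,t]$. Thus $r\in I[s,m]$ and $t\in[m,e]$. As $[s,t]$ contains a break, the bridge has started by step $t$, and it covers $(r,t)$.

The price of a bridge is at most the budget of its node. At most $d$ nodes of each level contain a break, so Lemma 4 applies with $q=d$. □

If every release step is declared a break, all pairs are crossing. Lemmas 2 and 5 therefore give ratio $\log n+5$ without predictions, where $n$ is the number of release steps.

### 5.2 Internal pairs

Consider a segment that starts at $s$ and has leader $P$. In each of its steps $t$, the algorithm does two things.

1. It serves $I_t\setminus P_t$. This is an adoption of price $f(I_t\setminus P_t)$ that covers all pairs of these requests.
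2. If no schedule adopted for $P$ in this segment reaches step $t$, it finds the last $u\le T$ with $w_P[s,u]\le2w_P[s,t]$. It then adopts on $[t,u]$ a schedule attaining $w_P[s,u]$.

**Lemma 6 (Cost of a segment).** *These adoptions cover the internal pairs of the segment $J$, at total price at most $4w(J)+5\,\mathrm{dist}_J(I,P)$.*

*Proof.* The second rule covers the internal pairs with $r\in P$, and the first covers the others. The value $w_P[s,t]$ more than doubles between consecutive uses of the second rule, so their prices sum to at most $4w_P(J)$. Serving the requests of $P\setminus I$ on release shows that $w_P(J)\le w(J)+\mathrm{dist}_J(I,P)$. The first rule adds at most $\mathrm{dist}_J(I,P)$. □

### 5.3 Leaders and breaks

Fix a positive probability distribution $\pi$ on a finite list of predictions. The algorithm maintains weights $\mu$, initially equal to $\pi$. Each segment has a *tolerance* $\rho\ge0$, fixed before its first step $s$. The main theorem uses $\rho=0$; positive tolerances are needed only in Section B.

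Call $P$ *central through $t$* if the predictions $Q$ with $\mathrm{dist}_{[s,t]}(P,Q)\le2\rho$ carry more than half of the total weight. Every prediction is central through $s-1$, and centrality through a step implies centrality through all earlier steps.

The leader is a prediction $P$ that stays central longest. The next break is the first $t\ge s$ with $\mathrm{dist}_{[s,t]}(I,P)>3\rho$. At that break, call $Q$ *close* if $\mathrm{dist}_{[s,t]}(I,Q)\le\rho$, and *far* otherwise. Update

$$\mu(Q)\leftarrow\frac{\pi(Q)}8+\begin{cases}\frac32\,\mu(Q),&Q\text{ close},\\[2pt] \frac14\,\mu(Q),&Q\text{ far}.\end{cases}$$

**Lemma 7 (Number of breaks).** *If $Q$ is far at $z$ of $\ell$ consecutive breaks, then*

$$\ell\le6+2\log\frac1{\pi(Q)}+5z.$$

*Proof.* We first show that at a break $t$ the close predictions carry at most half of the weight. Otherwise each of them is central through $t$, by the triangle inequality, and hence so is the leader $P$. Two majorities intersect, so some close prediction is within $2\rho$ of $P$. This gives $\mathrm{dist}_{[s,t]}(I,P)\le3\rho$, a contradiction.

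An update therefore takes total weight $M$ to at most $\frac78M+\frac18$, so the total never exceeds one. Also $\mu(Q)\ge\pi(Q)/8$ at all times. After the $\ell$ breaks,

$$1\ge\mu(Q)\ge\frac{\pi(Q)}8\left(\frac32\right)^{\ell}6^{-z}.$$

Take logarithms, and use $(3/2)^2>2$ and $(3/2)^5>6$. □

### 5.4 An algorithm with optimal consistency and robustness

**The bridging algorithm.** Add the empty instance to the list with prior $1/2$, and give each of the $k$ predictions prior $1/(2k)$. Choose leaders and breaks with tolerance zero. Run the adoptions of Sections 5.1 and 5.2.

**Theorem 8.** *Suppose that requests are released in at most $n\ge1$ steps, and that some prediction is wrong in at most $\Delta$ steps. With $N=\min\{n,\lfloor\log k\rfloor+\Delta\}$, the bridging algorithm satisfies*

$$\mathrm{ALG}\le(\log N+13)\,\mathrm{OPT}.$$

*Proof.* Each leader agrees with $I$ on its segment. By Lemmas 1 and 6, the internal pairs are covered at price at most $4\,\mathrm{OPT}$. Lemmas 2 and 5 then give

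$$\mathrm{ALG}\le(\log\max\{d,1\}+9)\,\mathrm{OPT}.\tag{2}$$

A prediction is far at $b_i$ only if it is wrong somewhere in $(b_{i-1},b_i]$, and these intervals are disjoint. Lemma 7 applied to the best prediction gives $d\le8+2\log k+5\Delta$. Applied to the empty instance, it gives $d\le8+5n$. Hence $d\le10+5N\le15N$, and (2) proves the claim. □

The same analysis covers changing predictors and stochastic inputs.

**Corollary 9.**

1. *Suppose time can be cut into $m$ intervals, each assigned a prediction, so that the assigned predictions are wrong in $\Delta$ steps in total. Then the bridging algorithm has ratio at most $\log(m\log k+\Delta)+13$.*
2. *Suppose $I$ is drawn from a known, finitely supported distribution with entropy $H$ bits and arbitrary correlations. Then a deterministic algorithm has expected ratio at most $\log(6+2H)+9$.*

*Proof.* For the first claim, apply Lemma 7 in each interval to all of its breaks except the first. This gives $d\le m(9+2\log k)+5\Delta$, and (2) applies. For the second, take the distribution itself as $\pi$. Then $d\le6+2\log(1/\pi(I))$, and the claim follows from (2) and Jensen's inequality. □

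**Matching lower bound and noisy predictions.** Theorem 12 in Section A matches Theorem 8 up to an additive constant for all $k$, $\Delta$ and $n$. Section B uses positive tolerances to exploit predictions that are slightly wrong in many steps.

## 6 Closing Remarks

The gap that two predictions reveal between Bahncard and TCP acknowledgment becomes exponential for their generalizations. Purchases that cover future requests can force consistency $\Omega(\log k)$, while purchases that clear a backlog never force more than $\log\log k+O(1)$.

Several questions remain. We determine the consistency of the class exactly only for $k=2$. We do not determine it for individual members, such as multi-level aggregation or Steiner tree with delay. Finally, bridges use the future rent of requests already seen, and we do not know the optimal bounds when that rent is only predicted.

## AI USE STATEMENT

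The results and text were produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A MATCHING LOWER BOUNDS

### A.1 A family of set cover instances

Fix an alphabet $\Sigma$ and a family of *windows* $[a,b]\subseteq[1,T]$. Unless stated otherwise, $\Sigma=\{0,1\}$ and every interval is a window.

For each window $[a,b]$, each string $p\in\Sigma^a$, and each map

$$\phi:\{y\in\Sigma^T: y\text{ extends }p\}\to[a,b],$$

create a request $(p,b,\phi)$ with release step $a$ and deadline $b$. For $t\in[1,T]$ and $y\in\Sigma^T$, define the set

$$S_{t,y}:=\{(p,b,\phi): y\text{ extends }p,\ \phi(y)=t\}.$$

Let $f(S)$ be the least number of these sets that cover $S$. This function is monotone and subadditive. We regard each service as *buying* a fixed minimum cover.

For $x\in\Sigma^T$, the instance $I^x$ consists of all requests whose string $p$ is a prefix of $x$. Its first $a$ steps depend only on $x_1,\dots,x_a$. Buying $S_{t,x}$ in each step $t$ meets every deadline, so $\mathrm{OPT}(I^x)\le T$. We consider only algorithms that meet every deadline, as the others have infinite cost.

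A string $y$ *witnesses* $[a,b]$ if it extends $x_1\dots x_a$ and all the sets $S_{t,y}$ with $t\in[a,b]$ are bought during $[a,b]$.

**Lemma 10.** *On $I^x$, every window has a witness.*

*Proof.* Otherwise, for each $y$ extending $p=x_1\dots x_a$, choose $\phi(y)\in[a,b]$ such that $S_{\phi(y),y}$ is not bought during $[a,b]$. The request $(p,b,\phi)$ then misses its deadline. □

### A.2 Two predictions

**Theorem 11.** *There is an aggregation problem on which, with two predictions, deterministic consistency is at least $3/2$ and randomized consistency is at least $5/4$.*

*Proof.* Take $T=2$ and the predictions $I^{00}$ and $I^{01}$. The window $[1,1]$ forces the purchase of some $S_{1,y}$ in step 1. The window $[2,2]$ forces the purchase of $S_{2,x}$ in step 2. If nothing else is bought, the window $[1,2]$ forces $y=x$. The two instances agree in step 1, so on a uniformly random one the algorithm pays at least $3$ with probability at least $1/2$. It always pays at least $2$, and $\mathrm{OPT}\le2$. □

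### A.3 Any number of predictions

**Theorem 12.** *Fix $k\ge2$, $\Delta\ge0$ and $n\ge1$, and let $N=\min\{n,\lfloor\log k\rfloor+\Delta\}$. There is an aggregation problem on which every randomized algorithm has ratio at least $\log N-5$ on some input satisfying the hypotheses of Theorem 8.*

*Proof.* Let $L=\lfloor\log N\rfloor$, $T=2^L$ and $c=\min\{T,\lfloor\log k\rfloor\}$. The predictions are the $2^c\le k$ instances $I^y$ for which $y$ ends in $T-c$ zeros. Every $I^x$ has $T\le n$ release steps, and it differs from some prediction in at most $T-c\le\Delta$ steps.

Draw $x$ uniformly. By averaging, it suffices to prove $\mathbb E[\mathrm{ALG}]\ge(L-4)T$ for every deterministic algorithm.

*Each string is useful only near one step.* Call $y$ *touched* if some $S_{t,y}$ is ever bought, and let $Y$ be the number of touched strings. For a touched $y$, let $s_y$ be the first step with such a purchase. Let $\lambda_y$ be the length of the longest common prefix of $x$ and $y$. Put

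$$G_y:=[s_y,\max\{s_y,\lambda_y\}].$$

If $y$ witnesses $[a,b]$, then $s_y\le b$ and $\lambda_y\ge a$. Thus $y$ witnesses only windows that meet $G_y$.

The event $s_y=s$ is determined by $x_1,\dots,x_s$. For $g\ge1$, having $|G_y|>g$ requires the next $g$ symbols of $x$ to agree with $y$. Hence

$$\Pr[y\text{ touched and }|G_y|>g]\le|\Sigma|^{-g}\Pr[y\text{ touched}].\tag{3}$$

Summing these tails with $|\Sigma|=2$ gives

$$\mathbb E\sum_{y\text{ touched}}(|G_y|-g)^+\le2^{1-g}\,\mathbb E[Y].\tag{4}$$

*A recursion on witnesses.* After the run, build a tree of windows, with $[1,T]$ at depth zero. For each window $J$ in the tree, choose a witness $y_J$. The children of $J$ are the at most two intervals that form $J\setminus G_{y_J}$. Each node removes at least one step, so the tree has at most $T$ nodes. Let $Z$ be their total length.

The sets $S_{t,y_J}$, taken over all nodes $J$ and all $t\in J$, were bought. Their indices are distinct. Indeed, two nodes containing $t$ are nested, and the inner one avoids $G_y$ for the witness $y$ of the outer one. In addition, at least $Y-T$ touched strings are not chosen at any node, and each accounts for a further purchase. Therefore

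$$\mathrm{ALG}\ge Z+Y-T.\tag{5}$$

Fix $0\le i<L$. Fewer than $2^i$ nodes have depth less than $i$. For any $g\ge1$, they remove at most $2^ig+\sum_y(|G_y|-g)^+$ steps. Every other step lies in a node of depth $i$. Take $g=L-i+1$, apply (4), and sum over $i$:

$$\mathbb E[Z]\ge\sum_{i=0}^{L-1}\Big(T-2^i(L-i+1)-2^{i-L}\,\mathbb E[Y]\Big)\ge LT-3T-\mathbb E[Y].$$

The last inequality uses $\sum_{j\ge1}(j+1)2^{-j}=3$. Substituting into (5) cancels $\mathbb E[Y]$ and gives $\mathbb E[\mathrm{ALG}]\ge(L-4)T$. □

### A.4 Comparison with Bahncard

In *multi-route Bahncard* there are several types of cards, each valid on its own set of routes. The following is the standard argument for online covering (cf. Anand et al., 2022). We include it to show that it applies to complete predicted inputs.

**Proposition 13.** *With $k$ predictions, multi-route Bahncard has randomized consistency at least $1+\frac12\lfloor\log k\rfloor$.*

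*Proof.* The routes are the nodes of a complete binary tree of depth $\lfloor\log k\rfloor$. For each leaf there is a card that makes all routes on its root-to-leaf path free for the entire horizon. Cards and fares cost one, so we may assume that the algorithm holds a valid card on every trip. Each prediction travels down one root-to-leaf path and has optimum one.

Choose the path uniformly. At each trip except the last, fix a valid card held by the algorithm. With probability $1/2$, that card is useless for all later trips. The cards lost in this way are distinct from each other and from the card used on the last trip. □

## B NOISY PREDICTIONS

For an integer $\Delta\ge0$, define the error with $\Delta$ outliers by

$$\eta_\Delta:=\min_{Q\in\{P_1,\dots,P_k\}}\ \min_{X\subseteq[1,T],\,|X|\le\Delta}\ \sum_{t\notin X}f(I_t\,\triangle\,Q_t).$$

### B.1 The tolerant bridging algorithm

Let $q=9+2\lceil\log k\rceil$. Let $\omega(b)$ be the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $w[1,b]$. Put $\omega(b)=0$ if $w[1,b]=0$.

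The segment $(b_{i-1},b_i)$ has *scale* $\omega(b_{i-1})$. The segments of one scale $\omega$ are consecutive. Number them $0,1,2,\dots$, and give segment number $l$ the tolerance $\omega/(q+l)$. The rest of the bridging algorithm is unchanged.

**Theorem 14.** *Simultaneously for all $\Delta\ge0$, the tolerant algorithm satisfies*

$$\mathrm{ALG}\le\left(\log\log k+O\!\left(\log\Big(2+\frac{\Delta}{\log k}\Big)\right)\right)\mathrm{OPT}+85\,\eta_\Delta.$$

*On inputs with $n$ release steps, it is also $O(\log(n+1))$-robust.*

*Proof.* Let $\Gamma$ be the sum of the tolerances of all $d+1$ segments. On each segment, the leader is within three times the tolerance of $I$. By Lemmas 1 and 6, the internal pairs are covered at price at most $4\,\mathrm{OPT}+15\Gamma$.

*The bridges.* At most $q$ nodes of level $j$ have offset below $q2^j$. By Lemma 4, the bridges of these nodes, over all levels, cost at most $(\log q+5)\,\mathrm{OPT}$.

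Assign every other node with a bridge to a break $b$ that it contains. Fix $\omega$ and $j$. Number the level-$j$ nodes assigned to breaks with $\omega(b)=\omega$ by increasing offset, starting from zero. These nodes are disjoint, and each of their breaks opens a segment of scale $\omega$. So if node number $l$ exists, then segment number $l$ of that scale exists too. By Lemma 4, this node satisfies

$$(q+l)2^j\le o\le w[1,b]\le\omega.$$

For fixed $\omega$ and $l$, the budgets therefore sum over $j$ to at most $2\omega/(q+l)$. The remaining bridges thus cost at most $2\Gamma$, and

$$\mathrm{ALG}\le(\log q+9)\,\mathrm{OPT}+17\,\Gamma.\tag{6}$$

*The tolerances.* Let $Q$ and $X$ attain $\eta_\Delta$. Call the segment $(b_{i-1},b_i)$ *charged* if $i\le d$, $Q$ is far at $b_i$, and $(b_{i-1},b_i]$ avoids $X$. The tolerances of the charged segments sum to at most $\eta_\Delta$.

Put $\Lambda=q+5\Delta$, and let $z\ge1$. Among any $\Lambda+5z$ consecutive segments, all but possibly the last end in a break. If $z'$ of these segments are charged, Lemma 7 gives

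$$\Lambda+5z-1\le(q-1)+5(\Delta+z'),$$

so $z'\ge z$.

Now fix a scale. If segment number $\Lambda+5z-1$ exists, then the $z$th charged segment of this scale occurs no later. Its tolerance is at least that of each of the five segments numbered $\Lambda+5z-1,\dots,\Lambda+5z+3$. Summed over all scales, the segments numbered $\Lambda+4$ or higher therefore have total tolerance at most $5\eta_\Delta$.

The distinct scales sum to at most $4\,\mathrm{OPT}$. Hence

$$\Gamma\le5\eta_\Delta+4\,\mathrm{OPT}\sum_{l=0}^{\Lambda+3}\frac1{q+l}\le5\eta_\Delta+4\ln\Big(3+\frac{3\Delta}{\log k}\Big)\mathrm{OPT}.$$

Together with (6), this proves the first claim.

For robustness, Lemma 7 applied to the empty instance still gives $d\le8+5n$. Thus $\Gamma\le4\,\mathrm{OPT}\sum_{l=0}^{d}1/(q+l)=O(\log(n+1))\,\mathrm{OPT}$, and Lemma 5 bounds the bridges. □

### B.2 The linear error term is necessary

Theorem 12 shows that the dependence on $\Delta$ must be logarithmic. We now show that the dependence on $\eta_0$ must be linear.

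**Proposition 15.** *If a randomized algorithm guarantees $\mathbb E[\mathrm{ALG}]\le c\,\mathrm{OPT}+C\eta_0$ on all aggregation problems, with $c,C\ge0$ depending only on $k$, then $C\ge1/3$.*

*Proof.* Use Section A.1 with $T=2^L$, taking only the dyadic intervals as windows. Their total length is $M=(L+1)T$. Take $|\Sigma|=M$, and let all predictions be empty. The requests of $I^x$ with window $[a,b]$ are covered by the sets $S_{t,x}$ with $t\in[a,b]$. Hence $\eta_0\le M$.

Fix the algorithm's random bits and draw $x$ uniformly. By (3), with probability at least $1-\mathbb E[\mathrm{ALG}]/M$ every touched string has $|G_y|=1$. On this event, the windows witnessed by $y$ share a step, so their lengths are distinct powers of two. Their total length is then at most twice the number of bought sets $S_{t,y}$. Lemma 10 gives $\mathrm{ALG}\ge M/2$ on this event.

It follows that $\mathbb E[\mathrm{ALG}]\ge(M-\mathbb E[\mathrm{ALG}])/2$, that is, $\mathbb E[\mathrm{ALG}]\ge M/3$. Since $\mathrm{OPT}\le M/(L+1)$, letting $L\to\infty$ proves the claim. □

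## C IMPLEMENTATION DETAILS

Computing $W$ may be NP-hard. An approximation algorithm for it is enough.

**Proposition 16.** *Suppose a deterministic polynomial-time algorithm finds, for any $R$ and $u$, a schedule of cost $A(R,u)\le\gamma W(R,u)$ through step $u$. Then Theorem 8 holds with ratio $\gamma(\log N+13)$ for an algorithm whose running time is polynomial in $T$ and in the total size of the input and the predictions.*

*Proof.* Define

$$w^*_Q(J):=\frac1\gamma\max\sum_iA(Q[s_i,m_i],e_i),$$

where the maximum is over families of disjoint intervals $[s_i,e_i]\subseteq J$ with marked steps $m_i\in[s_i,e_i]$. A dynamic program computes $w^*_Q$ from $O(T^3)$ calls to the approximation algorithm.

The value $w^*_Q(J)$ depends only on the requests released in $J$. It satisfies the window inequality by definition, and Lemma 1 gives $w_Q/\gamma\le w^*_Q\le w_Q$.

Use $w^*$ in place of $w$ in the search tree and in Section 5.2, and adopt the schedules returned by the approximation algorithm. For a bridge, take the last $u$ with $A(I[s,m],u)\le\gamma2^j$. We still have $u\ge e$, since $A(I[s,m],e)\le\gamma w^*[s,e]\le\gamma2^j$. Every price is at most $\gamma$ times the bound used before, so the proof of Theorem 8 goes through with this factor.

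With tolerance zero, choosing leaders and breaks requires only equality tests. The tree has at most $T$ splitting nodes, and the level at which an interval $J$ splits is read directly from $w^*(J)$. □

For example, offline multi-level aggregation with deadlines has a polynomial-time 2-approximation (Becchetti et al., 2009). For this problem, $W(R,u)$ is the offline optimum for the requests of $R$ with deadline at most $u$. Proposition 16 therefore gives polynomial-time consistency $2\log\log k+26$ on every tree, whatever its depth.
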